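\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[A short proof of a robust alternative theorem]{A short proof of a robust alternative theorem in nonconvex quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the robust problem
\begin{equation*}
\begin{split}
\min~& \tfrac12 x^\top Ax+a^\top x\\
\text{s.t.}~& \alpha\le \tfrac12 x^\top(B_1+\mu B_2)x+(b_1+\delta b_2)^\top x\le\beta,\quad
\forall\,(\mu,\delta)\in[\mu_1,\mu_2]\times[\delta_1,\delta_2],
\end{split}
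\end{equation*}
with symmetric, possibly indefinite, matrices. We give a short proof of the robust alternative theorem of Flores-Baz\'an, Garc\'{\i}a and P\'erez, under their hypotheses. It consists of one separation and one average over signs, and it uses no convexity theorem for quadratic mappings. We also give a counterexample that those authors sought in the case $\alpha=-\infty$.
\end{abstract}

\maketitle

\section{Introduction and basic notation}\label{sec:intro}

A robust solution of an optimization problem must satisfy the constraints for every admissible value of the uncertain data. Here the data range over two intervals, $I\doteq[\mu_1,\mu_2]$ and $J\doteq[\delta_1,\delta_2]$, with $\mu_1\le\mu_2$ and $\delta_1\le\delta_2$. We write $\Sym^n$ for the space of real symmetric $n\times n$ matrices, with inner product $\tr(MX)$, and $\Sym^n_+$ for the cone of positive semidefinite ones; $M\succeq0$ means $M\in\Sym^n_+$. Throughout, $A,B_1,B_2\in\Sym^n$, $a,b_1,b_2\in\R^n$, $\alpha<\beta$, and
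$$
f(x)\doteq\tfrac12x^\top Ax+a^\top x,\qquad
g(x,\mu,\delta)\doteq\tfrac12x^\top(B_1+\mu B_2)x+(b_1+\delta b_2)^\top x .
$$
The problem under study is
\begin{equation}\label{prob}
\min\big\{f(x):~\alpha\le g(x,\mu,\delta)\le\beta,~\forall\,(\mu,\delta)\in I\times J\big\}.
\end{equation}

Jeyakumar and Li \cite{JL} treated the case without a lower bound, by homogenization and the convexity theorem of Dines \cite{Dines}. For problem \eqref{prob}, Flores-Baz\'an, Garc\'{\i}a and P\'erez \cite[Theorem 3]{FGP} proved an alternative theorem, assuming that a certain set $\Omega_W\subseteq\R^5$ is convex. From it they derived a robust S-lemma and a characterization of optimality. The companion work \cite{FP} avoids homogenization. Its convexity hypothesis is different, and it replaces Dines' theorem by a convexity result from \cite{FO} for inhomogeneous quadratic functions.

The only earlier proof of \cite[Theorem 3]{FGP} that we know is the original one. It first separates the origin from $\Omega_W$. This produces five multipliers and an inequality that still contains maxima over $\mu$. To remove them, it forms two auxiliary quadratic forms, applies Dines' theorem, separates a second time, and recombines the seven multipliers obtained.

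We separate only once, in the space of matrices. The candidate Lagrangians form a polytope. If it meets the positive semidefinite cone, the required multipliers are at hand. If it does not, the separating matrix yields finitely many points at which the worst values of $\mu$ are the same, and averaging over them gives $0\in\Omega_W$. Dines' theorem, the second separation and the recombination all disappear. The only outside tools are the spectral theorem and the strict separation of a compact convex set from a disjoint closed convex set.

The averaging device is not new. It comes from the proof of the classical S-lemma by semidefinite relaxation due to Ben-Tal and Nemirovski \cite{BN}; see also \cite{BNR}, the related rank-one decomposition of Sturm and Zhang \cite{SZ}, and the survey \cite{PT}. Our contribution is to apply it to the direction of uncertainty $B_2$, rather than to the objective or to a constraint.

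Section \ref{sec:prel} proves the averaging lemma. Section \ref{sec:main} contains the alternative theorem (Theorem \ref{thm:alt}) and its two consequences (Theorems \ref{thm:S} and \ref{thm:opt}). Section \ref{sec:uni} deals with $\alpha=-\infty$ and answers a question on \cite[Theorem 5.1]{JL} left open in \cite{FGP} (Example \ref{ex}).

\section{A preliminary result: averaging over signs}\label{sec:prel}

The following is the device from \cite{BN,BNR}, with its proof.

\begin{lemma}\label{lem}
Let $X\in\Sym^N_+$ and $Q\in\Sym^N$. There exist $y_1,\dots,y_k\in\R^N$ such that
$$
X=\frac1k\sum_{j=1}^k y_jy_j^\top\qquad\text{and}\qquad y_1^\top Qy_1=\dots=y_k^\top Qy_k .
$$
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $O$ such that $O^\top X^{1/2}QX^{1/2}O$ is diagonal, and put $V=X^{1/2}O$. Take the $k=2^N$ vectors $V\varepsilon$, indexed by $\varepsilon\in\{-1,1\}^N$. The mean of $\varepsilon\varepsilon^\top$ is the identity matrix, so the mean of $(V\varepsilon)(V\varepsilon)^\top$ is $VV^\top=X$. Since $V^\top QV$ is diagonal, $(V\varepsilon)^\top Q(V\varepsilon)=\tr(V^\top QV)$ for every $\varepsilon$.
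\end{proof}

\section{The main results}\label{sec:main}

Fix $\gamma\in\R$. As in \cite{FGP}, consider the matrices
$$
H_0\doteq\begin{pmatrix}A&a\\a^\top&2\gamma\end{pmatrix},\quad
W(\delta,\lambda)\doteq\begin{pmatrix}B_1&b_1+\delta b_2\\(b_1+\delta b_2)^\top&-2\lambda\end{pmatrix},\quad
W_2\doteq\begin{pmatrix}B_2&0\\0&0\end{pmatrix}.
$$
The upper and lower constraints correspond to
$$
U(\mu,\delta)\doteq W(\delta,\beta)+\mu W_2,\qquad L(\mu,\delta)\doteq-W(\delta,\alpha)-\mu W_2 .
$$
Indeed, with the abbreviation $M[y]\doteq\frac12y^\top My$, we have at $y=(x,1)$
\begin{equation}\label{hom}
\begin{gathered}
H_0[y]=f(x)+\gamma,\\
U(\mu,\delta)[y]=g(x,\mu,\delta)-\beta,\qquad L(\mu,\delta)[y]=\alpha-g(x,\mu,\delta).
\end{gathered}
\end{equation}
Define $\Phi:\R^{n+1}\to\R^5$ by
\begin{multline*}
\Phi(y)\doteq\Big(H_0[y],~\max_{\mu\in I}U(\mu,\delta_1)[y],~\max_{\mu\in I}U(\mu,\delta_2)[y],\\
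\max_{\mu\in I}L(\mu,\delta_1)[y],~\max_{\mu\in I}L(\mu,\delta_2)[y]\Big).
\end{multline*}
The set assumed convex in \cite{FGP} is exactly
$$
\Omega_W\doteq\Phi(\R^{n+1})+\inte\R^5_+ .
$$

\begin{theorem}[A robust alternative result, {\cite[Theorem 3]{FGP}}]\label{thm:alt}
If $\Omega_W$ is convex, then one and only one of the following statements is true.
\begin{itemize}
\item[$(a)$] There is $x\in\R^n$ such that $f(x)+\gamma<0$ and $\alpha<g(x,\mu,\delta)<\beta$ for all $(\mu,\delta)\in I\times J$.
\item[$(b)$] There are $(\lambda_0,\lambda_1,\lambda_2)\in\R^3_+\setminus\{0\}$, $\mu_\alpha,\mu_\beta\in I$ and $\delta_\alpha,\delta_\beta\in J$, with $\mu_\alpha+\mu_\beta=\mu_1+\mu_2$, such that the function
$$
h(x)\doteq\lambda_0\big(f(x)+\gamma\big)+\lambda_1\big(g(x,\mu_\beta,\delta_\beta)-\beta\big)+\lambda_2\big(\alpha-g(x,\mu_\alpha,\delta_\alpha)\big)
$$
is nonnegative on $\R^n$.
\end{itemize}
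\end{theorem}

\begin{proof}
A point $x$ as in $(a)$ gives $h(x)<0$, so the statements exclude each other. Let
$$
K\doteq\conv\big(\{H_0\}\cup U(I\times J)\cup L(I\times J)\big)\subseteq\Sym^{n+1}.
$$
Since $U$ and $L$ are affine, $K$ is a polytope, and its elements are the matrices
\begin{equation}\label{elem}
\lambda_0H_0+\lambda_1U(\mu_\beta,\delta_\beta)+\lambda_2L(\mu_\alpha,\delta_\alpha)
\end{equation}
with $\lambda_i\ge0$, $\lambda_0+\lambda_1+\lambda_2=1$, $\mu_\alpha,\mu_\beta\in I$ and $\delta_\alpha,\delta_\beta\in J$.

\smallskip
\noindent\textbf{Step 1: If $K$ meets $\Sym^{n+1}_+$, then $(b)$ holds.}
If the matrix \eqref{elem} is positive semidefinite, then $h\ge0$ by \eqref{hom}. It remains to arrange that $\mu_\alpha+\mu_\beta=\mu_1+\mu_2$. The function $h$ depends on $(\mu_\alpha,\mu_\beta)$ only through $\lambda_1\mu_\beta-\lambda_2\mu_\alpha$. On $I\times I$, this quantity is largest at $(\mu_1,\mu_2)$ and smallest at $(\mu_2,\mu_1)$. So it takes all its values on the segment joining these two corners, where $\mu_\alpha+\mu_\beta=\mu_1+\mu_2$.

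\smallskip
\noindent\textbf{Step 2: If $K$ misses $\Sym^{n+1}_+$, then $(a)$ holds.}
Strict separation of the polytope $K$ from the closed convex cone $\Sym^{n+1}_+$ gives $X\in\Sym^{n+1}$ with
$$
\tr(MX)<0\le\tr(SX),\qquad\forall\,M\in K,~\forall\,S\succeq0 .
$$
Taking $S=yy^\top$ shows that $X\succeq0$. Let $y_1,\dots,y_k$ be given by Lemma \ref{lem} for this $X$ and $Q=W_2$.

The parameter $\mu$ enters the maxima defining $\Phi(y_j)$ only through the terms $\pm\mu W_2[y_j]$, which do not depend on $j$. Hence each maximum is attained at one and the same $\mu$ for all $j$. Thus, for each coordinate $\Phi_i$, there is a single $M_i\in K$ with $\Phi_i(y_j)=M_i[y_j]$ for all $j$. It follows that $z\doteq\frac1k\sum_j\Phi(y_j)$ satisfies
$$
z_i=\frac1k\sum_{j=1}^kM_i[y_j]=\frac12\tr(M_iX)<0,\qquad i=1,\dots,5 .
$$
The points $\Phi(y_j)-z$ therefore belong to $\Omega_W$, and their mean is $0$. By convexity $0\in\Omega_W$, that is, all coordinates of $\Phi(x,t)$ are negative for some $(x,t)\in\R^n\times\R$.

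Since $\Phi$ is continuous, we may take $t\ne0$. Since $\Phi(sy)=s^2\Phi(y)$ for all $s\in\R$, we may then take $t=1$. By \eqref{hom}, the inequalities in $(a)$ hold for all $\mu\in I$ and $\delta\in\{\delta_1,\delta_2\}$. They extend to all $\delta\in J$ because $g$ is affine in $\delta$.
\end{proof}

\begin{remark}[The matrix form of $(b)$]\label{rem}
Write $h(x)=\frac12x^\top Px+p^\top x+h(0)$, where
\begin{align*}
P&=\lambda_0A+\lambda_1(B_1+\mu_\beta B_2)-\lambda_2(B_1+\mu_\alpha B_2),\\
p&=\lambda_0a+\lambda_1(b_1+\delta_\beta b_2)-\lambda_2(b_1+\delta_\alpha b_2).
\end{align*}
Then $h\ge0$ on $\R^n$ if and only if
\begin{equation}\label{matrix}
P\succeq0\quad\text{and}\quad\exists\,\overline x\in\R^n:~P\overline x+p=0,~~h(\overline x)\ge0 .
\end{equation}
Indeed, if $h\ge0$, restricting $h$ to lines through the origin shows that $P\succeq0$ and $p\perp\ker P$, so $p$ lies in the range of $P$. Conversely, $P\overline x+p=0$ gives $h(x)=h(\overline x)+\frac12(x-\overline x)^\top P(x-\overline x)$.

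The version of \eqref{matrix} appended to \cite[Theorem 3]{FGP} has $+\lambda_2$ in $p$, which is a misprint, and it omits $h(\overline x)\ge0$. That condition is needed. If all matrices and vectors in $f$ and $g$ vanish, $\gamma=\alpha=-1$ and $\beta=1$, then $\Omega_W=\R^5$ and $(a)$ holds, although $P=0$ and $p=0$.
\end{remark}

The other two main results of \cite{FGP} follow in the usual way. They use the Slater-type condition
\begin{equation}\label{slater}
\exists\,x_0\in\R^n:\quad\alpha<g(x_0,\mu,\delta)<\beta,\quad\forall\,(\mu,\delta)\in I\times J .
\end{equation}

\begin{theorem}[A robust S-lemma, {\cite[Theorem 4]{FGP}}]\label{thm:S}
Suppose that $\Omega_W$ is convex and \eqref{slater} holds. Then $f+\gamma\ge0$ on the feasible set of \eqref{prob} if and only if statement $(b)$ of Theorem \ref{thm:alt} holds with $\lambda_0=1$.
\end{theorem}

\begin{proof}
If $(b)$ holds with $\lambda_0=1$, then $f+\gamma\ge h\ge0$ on the feasible set. Conversely, if $f+\gamma\ge0$ there, statement $(a)$ of Theorem \ref{thm:alt} fails, so $(b)$ holds. We have $\lambda_0>0$, since otherwise $h(x_0)<0$. Now divide by $\lambda_0$.
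\end{proof}

\begin{theorem}[Robust optimality, {\cite[Theorem 5]{FGP}}]\label{thm:opt}
Let $\overline x$ be a feasible point of \eqref{prob} and let $\gamma=-f(\overline x)$. Suppose that $\Omega_W$ is convex and \eqref{slater} holds. Then $\overline x$ is optimal if and only if there are $\lambda_1,\lambda_2\ge0$, $\mu_\alpha,\mu_\beta\in I$ and $\delta_\alpha,\delta_\beta\in J$ such that, with $\lambda_0=1$ and $P,p$ as in Remark \ref{rem},
\begin{itemize}
\item[$(a)$] $P\overline x+p=0$;
\item[$(b)$] $\lambda_1\big(g(\overline x,\mu_\beta,\delta_\beta)-\beta\big)=0$ and $\lambda_2\big(\alpha-g(\overline x,\mu_\alpha,\delta_\alpha)\big)=0$;
\item[$(c)$] $P\succeq0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\overline x$ is optimal, Theorem \ref{thm:S} provides $h\ge0$ with $\lambda_0=1$. The value $h(\overline x)$ is the sum of the two products in $(b)$. Both are nonpositive by feasibility, so both vanish. Hence $\overline x$ minimizes $h$ on $\R^n$, which gives $(a)$ and $(c)$. Conversely, $(b)$ gives $h(\overline x)=0$, so $(a)$, $(c)$ and Remark \ref{rem} give $h\ge0$. Then $f(x)-f(\overline x)\ge h(x)\ge0$ for every feasible $x$.
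\end{proof}

\section{Revisiting the case $\alpha=-\infty$}\label{sec:uni}

Without the lower bound, the problem is that of \cite{JL}:
\begin{equation}\label{uni}
\min\big\{f(x):~g(x,\mu,\delta)\le\beta,~\forall\,(\mu,\delta)\in I\times J\big\}.
\end{equation}
Put $\Omega_W^\beta\doteq(\Phi_1,\Phi_2,\Phi_3)(\R^{n+1})+\inte\R^3_+$. The proofs in Section \ref{sec:main} remain valid after deleting $L$, $\Phi_4$, $\Phi_5$, the terms with $\lambda_2$, and the adjustment of $(\mu_\alpha,\mu_\beta)$ in Step 1. This gives \cite[Theorem 6]{FGP}.

\begin{theorem}\label{thm:uni}
Let $\overline x$ be a feasible point of \eqref{uni} and let $\gamma=-f(\overline x)$. Suppose that $\Omega^\beta_W$ is convex and that some $x_0$ satisfies $g(x_0,\mu,\delta)<\beta$ on $I\times J$. Then $\overline x$ is optimal if and only if there are $\lambda\ge0$ and $(\mu,\delta)\in I\times J$ such that
\begin{itemize}
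\item[$(a)$] $\big(A+\lambda(B_1+\mu B_2)\big)\overline x+a+\lambda(b_1+\delta b_2)=0$;
\item[$(b)$] $\lambda\big(g(\overline x,\mu,\delta)-\beta\big)=0$;
\item[$(c)$] $A+\lambda(B_1+\mu B_2)\succeq0$.
\end{itemize}
\end{theorem}

As reported in \cite[Sections 1 and 4]{FGP}, Theorem 5.1 of \cite{JL} asserts the same conclusion with the convexity of $\Omega_W^\beta$ replaced by that of
$$
\Gamma\doteq\big\{\big(H_0[y],~U(\mu_1,\delta_1)[y],~U(\mu_2,\delta_2)[y]\big):~y\in\R^{n+1}\big\}.
$$
This set involves only two of the four corners of $I\times J$. The authors of \cite{FGP} found a gap in the proof, and left open whether the assertion holds when $\Gamma$, or $\Gamma+\inte\R^3_+$, is convex. It fails in both cases.

\begin{example}\label{ex}
Let $n=3$, $I=J=[-1,1]$, $\beta=2$ and
$$
f(x)=-x_1^2,\qquad g(x,\mu,\delta)=x_1^2+\mu x_2x_3+\delta x_1 .
$$
The robust constraint reads $x_1^2+|x_2x_3|+|x_1|\le2$. It holds strictly at the origin, and it forces $|x_1|\le1$. Hence the feasible point $\overline x=(1,0,0)$ is optimal, and $\gamma=1$.

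For $y=(x,t)$ put $u=x_1^2$, $v=t^2$ and $w=x_2x_3+tx_1$. As $y$ ranges over $\R^4$, the triple $(u,v,w)$ ranges over all of $\R^2_+\times\R$. Therefore
$$
\Gamma=\big\{(v-u,~u-2v-w,~u-2v+w):~u,v\ge0,~w\in\R\big\}
$$
is convex, and so is $\Gamma+\inte\R^3_+$.

Suppose that $(a)$--$(c)$ of Theorem \ref{thm:uni} hold at $\overline x$. The first coordinate of $(a)$ is $\lambda(2+\delta)=2$, and $(b)$ is $\lambda(\delta-1)=0$. Thus $\delta=1$ and $\lambda=2/3$. The first diagonal entry of the matrix in $(c)$ is then $-2+2\lambda<0$, a contradiction.
\end{example}

The same data also apply to problem \eqref{prob} with any finite $\alpha<0$. The point $\overline x$ remains optimal, \eqref{slater} holds at the origin, and condition $(b)$ of Theorem \ref{thm:opt} forces $\lambda_2=0$, so the same contradiction arises. Hence the convexity hypothesis cannot simply be dropped from Theorem \ref{thm:opt}, nor from Theorems \ref{thm:alt} and \ref{thm:S}, which imply it.

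\end{document}
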